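# THE MODE OF AN EMPIRICAL HISTOGRAM FOR SUMS ATTRACTED TO A STABLE LAW

Claude

*Autonomous unpublished manuscript*

Make a histogram from $k$ independent copies of a sum of $n$ independent, identically distributed integer variables of span 1. Diaconis and Freedman found the joint limit law for the location and size of its mode, assuming a fourth moment and $\sqrt n(\log n)^3\ll k\ll n^{5/2}$. Here the summands need only be attracted to a stable law, with norming constants $b_n$, and $k$ may tend to infinity arbitrarily slowly. We give an explicit approximation to the joint law of the sizes and locations of any fixed number of the tallest bars. It is valid in total variation exactly when $k\ll b_n^5$. In that range, the mode is unique with probability tending to one exactly when $k\gg b_n\log b_n$. The results extend to $\mathbb Z^d$ if the stable density has a unique, nondegenerate maximum. For integer summands with finite variance, we also determine when the original normalization is correct. It is correct throughout the original range if and only if the fourth moment is finite.

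## 1. Introduction.

The tallest bar of a histogram is the winner of a contest among many cells whose probabilities are nearly equal. Diaconis and Freedman [4] analyzed this contest for $k$ copies of a sum of $n$ integer variables with finite fourth moment. When $\sqrt n(\log n)^3\ll k\ll n^{5/2}$, they showed that in the limit there is one winner, with a normal location and an independent double-exponential size. They reported that their formula fails for smaller $k$, and suggested that it could fail under a third moment.

This paper removes the fourth moment and the lower bound on the growth of $k$. For integer summands of span 1 attracted to a stable law, with norming constants $b_n$ and $1\ll k\ll b_n^5$, the findings are these:

- One formula describes the tallest bars over the whole range, in total variation.
- If $k\gg b_n^{1-\epsilon}$ for every $\epsilon>0$, the size and location are close in law to independent double-exponential and normal variables, rounded to integers.
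- If the variance is finite, the centering used in [4] has two sources of bias, and they determine exactly when it can be used.

The arguments work in any dimension. Let $X_1,X_2,\dots$ be independent and identically distributed in $\mathbb Z^d$, and put $S_n=X_1+\dots+X_n$. Assume:

(1.1) The differences of the possible values of $X_1$ generate $\mathbb Z^d$.

(1.2) For some $a_n\in\mathbb R^d$ and $b=b_n>0$, the law of $(S_n-a_n)/b$ converges to a law not carried by a hyperplane.

By classical theory [6, 16], the limit is stable of some index $\alpha\in(0,2]$, it has a smooth density $f$, and $b_n$ varies regularly with index $1/\alpha$. The last assumption is:

(1.3) The maximum of $f$ is attained at just one point, and the Hessian there is negative definite.

*Condition (1.3) is automatic if $d=1$, or if $f$ is symmetric about a point*; see Lemma 2.2. Adjust $a_n$ so that the maximum is at $0$, and let

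$$h=f/f(0),\qquad H=-\nabla^2h(0),\qquad I(D)=\int h(x)^D\,dx.\tag{1.4}$$

Let $p_j=P\{S_n=j\}$, and choose $j_n$ to maximize $p_j$. Among $k$ independent copies of $S_n$, let $N_j$ be the number equal to $j$. The largest expected count is

$$l=kp_{j_n}\sim f(0)\,k/b^d.\tag{1.5}$$

Rank the occupied cells by their counts, breaking ties at random. Call the cells $L_1,L_2,\dots$ and their counts $M_1\ge M_2\ge\cdots$. If the list runs out, continue it arbitrarily.

Next we define the approximation. Write $\mathrm{po}(r;\lambda)=e^{-\lambda}\lambda^r/r!$, and let $\langle x\rangle$ be $x$ rounded to the nearest lattice point. For integers $r>l$, put

$$\nu_r=b^d\,\mathrm{po}(r;l)\,I(r-\lfloor l\rfloor),\qquad \Lambda_r=\sum_{s\ge r}\nu_s.\tag{1.6}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Let $M_i^*$ be the largest $r>l$ with $\Lambda_r\ge\Gamma_i$, or $\lfloor l\rfloor+1$ if there is none. Given these variables, choose $Z_1,Z_2,\dots$ independently, and put

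$$L_i^*=j_n+\langle bZ_i\rangle,\quad\text{where $Z_i$ has density proportional to } f^{\,M_i^*-\lfloor l\rfloor}.\tag{1.7}$$

Here is the main result. As usual, $x\ll y$ means $x/y\to0$.

**THEOREM 1.8.** *Assume (1.1–3). Fix $t\ge1$, and let $n$ and $k$ tend to infinity. The total variation distance between the laws of $(M_i,L_i)_{i\le t}$ and $(M_i^*,L_i^*)_{i\le t}$ tends to zero if and only if $k\ll b^{d+4}$.*

For example, suppose $d=1$ and $\operatorname{Var}X_1=\sigma^2<\infty$. Then $\sqrt{M_1-\lfloor l\rfloor}\,(L_1-j_n)/(\sigma\sqrt n)$ is asymptotically standard normal whenever $1\ll k\ll n^{5/2}$.

Unless $k$ is small, the approximation simplifies. For $v>0$, let

$$J(v)=(l+v)\log\Big(1+\frac vl\Big)-v,\qquad 
\Psi(v)=\frac{b^d(2\pi/v)^{d/2}}{\sqrt{\det H}}\cdot\frac{\sqrt{l+v}}{v\sqrt{2\pi}}\,e^{-J(v)}.\tag{1.9}$$

The function $\Psi$ decreases strictly from $\infty$ to $0$. Define $u$ and $\theta$ by

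$$\Psi(u)=1,\qquad \theta=\log(1+u/l).\tag{1.10}$$

**THEOREM 1.11.** *Assume (1.1–3), and suppose $b^{d-\epsilon}\ll k\ll b^{d+4}$ for every $\epsilon>0$. Let $W_1,W_2,\dots$ be independent standard normal vectors, independent of the $\Gamma_i$. For fixed $t$, the law of $(M_i,L_i)_{i\le t}$ is within $o(1)$ in total variation of the law of*

$$\Big(\big\lfloor l+u-\theta^{-1}\log\Gamma_i\big\rfloor,\ \ j_n+\big\langle b(uH)^{-1/2}W_i\big\rangle\Big)_{i\le t}.$$

**COROLLARY 1.12.** *Assume (1.1–3) and $1\ll k\ll b^{d+4}$. Then $P\{M_1>M_2\}\to1$ if and only if $k\gg b^d\log b$. In that case $\theta\sim u/l\to0$, and*

$$\theta(M_1-l-u)\qquad\text{and}\qquad (uH)^{1/2}(L_1-j_n)/b$$

*converge jointly to independent variables. The first limit has distribution function $\exp(-e^{-x})$, and the second is standard normal.*

To compare with [4], take $d=1$, with mean $\mu$ and finite variance $\sigma^2$. The constants of [4] are

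$$\begin{gathered}l_0=\frac{k}{\sigma\sqrt{2\pi n}},\qquad m=\frac{n^{5/8}}{k^{1/4}},\qquad \rho=(2\pi)^{-1/8}\sigma^{-5/4},\\ \varepsilon_n=m^{-1}(2\log m)^{-1/4},\qquad
w_n(x)=\big(2\log\varepsilon_n^{-1}-2\log\log\varepsilon_n^{-1}+x\big)^{1/2}.\end{gathered}\tag{1.13}$$

The conclusion of the main theorem there is:

(1.14) $P\{M_1>M_2\}\to1$, and for all $x,y$,

$$P\Big\{\rho\varepsilon_n\sqrt{2\log\varepsilon_n^{-1}}\,(L_1-n\mu)<y,\ \ M_1<l_0+\sqrt{l_0}\,w_n(x)\Big\}\to\Phi(y)\exp\Big(-\frac{e^{-x/2}}{2\rho}\Big).$$

Here $\Phi$ is the standard normal distribution function. Put

$$Y=(X_1-\mu)/\sigma,\qquad \delta_n=E\{Y^2\min(1,Y^2/n)\}.\tag{1.15}$$

**THEOREM 1.16.** *Let $d=1$. Assume (1.1), finite variance, and $1\ll k\ll n^{5/2}$. Then (1.14) holds if and only if*

$$k\gg\sqrt n(\log n)^3\qquad\text{and}\qquad k\,\delta_n^2\log m\ll\sqrt n.$$

*It holds for every sequence $k$ with $\sqrt n(\log n)^3\ll k\ll n^{5/2}$ if and only if $E X_1^4<\infty$.*

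For instance, suppose $P\{|X_1|>x\}$ is of order $x^{-a}$, with $2<a<4$. Then $\delta_n$ is of order $n^{1-a/2}$, and the second condition reads $k\log n\ll n^{a-3/2}$. This confirms the suggestion in [4] about third moments. Corollary 1.12 shows that the limit law itself survives, once the centering is corrected.

The conditions cannot be relaxed very far. If $k^2\max_jp_j\to0$, the copies are distinct with high probability, so $L_1$ is essentially a copy of $S_n$. Thus (1.2) is necessary for a full limit law of $L_1$ when $k$ grows slowly. The lower bound in Theorem 1.11 cannot be replaced by $k\ge b^{d-\epsilon}$ for a fixed $\epsilon>0$; see the note at the end of §3.

The closest earlier work is [4], whose proof rests on Freedman's theorem [5] for scaled multinomial variables. I know of no later improvement. According to [4], the report [3] discusses large-deviation corrections for $\sqrt n\log n\ll k=O(\sqrt n(\log n)^3)$, and ties and oscillation for $k$ of order $\sqrt n\log n$. I have not seen that report, and claim no priority for those phenomena.

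For equiprobable cells, the largest counts have been studied at length [10, 12, 15, 17]. For maxima of independent discrete variables, see [1, 2]. In those settings the location is uniform by symmetry. The device of approximating integer maxima in total variation by rounded continuous variables comes from Janson [11] and from Gnedin, Janson and Malinovsky [7]. The latter authors also interpolate occupancy counts to a point process on the line, as we do below.

Section 2 proves the direct half of Theorem 1.8. Section 3 proves 1.11 and 1.12, and §4 proves 1.16. Section 5 describes the mode for larger $k$, which gives the converse half of 1.8.

## 2. The proof.

We begin with the idea. Put $q_i=p_{j_n+i}/p_{j_n}$, so the count at $j_n+i$ is roughly Poisson with mean $lq_i$. For an integer $r>l$, always write $D=r-\lfloor l\rfloor$. For $0\le q\le1$,

$$\psi(q):=\frac{\mathrm{po}(r;lq)}{\mathrm{po}(r;l)}=q^D\,(qe^{1-q})^{\lfloor l\rfloor}\,e^{(l-\lfloor l\rfloor)(1-q)}\le e\,q^D.\tag{2.1}$$

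At the levels $r$ that matter, the last two factors in the product are nearly 1. So a cell reaches level $r$ with probability nearly proportional to $q_i^D$. To evaluate this power, we need $1-q_i$ only to small relative error. The second derivative in the local limit theorem supplies that, without any Edgeworth expansion.

Assume (1.1–3) from Lemma 2.4 on. The letters $c,C$ denote positive constants, which may change from line to line. Estimates are asserted for large $n$, and all arguments apply along subsequences. Let $Q(x)=\frac12x\cdot Hx$.

**LEMMA 2.2.** *Under (1.2), condition (1.3) holds if $d=1$, or if $f$ is symmetric about a point.*

*Proof.* Suppose $f$ is symmetric, say about 0. Its characteristic function $\hat f$ is real and never zero, hence positive. The formula
$$f(0)-f(x)=(2\pi)^{-d}\int(1-\cos\omega\cdot x)\hat f(\omega)\,d\omega$$
gives both assertions in (1.3).

For $d=1$, use Kwaśnicki's theorem [13, Corollary 1.3]: the $s$th derivative of a stable density vanishes at $\pm\infty$ and changes sign exactly $s$ times. Let $x_0$ maximize $f$. Then $f'$ vanishes at $-\infty$ and at $x_0$, and is positive somewhere between. So to the left of $x_0$, the function $f''$ takes a positive value and later a negative one. Similarly, to the right it takes a negative value and later a positive one.

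If $f''(x_0)=0$, then $f''$ runs through values with signs $0,+,-,0,-,+,0$. This forces five sign changes on $f'''$, which is impossible. Hence $f''(x_0)<0$. Two such maxima would force three sign changes on $f'$. □

Let $\varphi$ be the characteristic function of $X_1$. Define the real function

$$f_n(x)=(2\pi)^{-d}\int_{[-\pi b,\pi b]^d}e^{-\mathrm i\omega\cdot(x+a_n/b)}\varphi(\omega/b)^n\,d\omega,\qquad x\in\mathbb R^d.\tag{2.3}$$

Then $b^dp_j=f_n((j-a_n)/b)$. The next lemma follows the classical proof of the local limit theorem [6, 16]. Related difference estimates under moment conditions are in [14, Chapter 2].

**LEMMA 2.4.** *The function $f_n$ and its first and second derivatives converge uniformly on $\mathbb R^d$ to those of $f$.*

*Proof.* By (1.2) and dominated convergence, it is enough to show that
$$|\varphi(\omega/b_n)|^n\le\exp(-c|\omega|^{\alpha/2})$$
for $|\omega|\ge1$ in the domain of integration.

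Characteristic functions converge locally uniformly, and $|\hat f|<1$ away from 0. So there is an $n_0$ such that $|\varphi(y/b_s)|^s\le e^{-c}$ for $s\ge n_0$ and $1\le|y|\le2$. By regular variation, we may also suppose that $b_{s+1}\le2b_s$ and $b_n/b_s\le C(n/s)^{2/\alpha}$ for $n\ge s\ge n_0$.

If $1\le|\omega|<b_n/b_{n_0}$, take the least $s\ge n_0$ with $b_s|\omega|/b_n\ge1$. Then $n_0<s\le n$ and $b_s|\omega|/b_n\le2$. Therefore $|\varphi(\omega/b_n)|^n\le e^{-cn/s}$, while $|\omega|\le C(n/s)^{2/\alpha}$.

If $|\omega|\ge b_n/b_{n_0}$, then (1.1) gives $|\varphi(\omega/b_n)|^n\le e^{-cn}$, while $|\omega|\le Cb_n\le Cn^{2/\alpha}$. □

**LEMMA 2.5.** *Put $q(x)=q_{\langle bx\rangle}$.*

(a) *$b^dp_{j_n}\to f(0)$, and $\int|q-h|\to0$.*

(b) *$1-h(x)\ge c\min(|x|^2,1)$ for all $x$, and $1-q_i\ge c\min(|i|^2/b^2,1)-C/b^2$ for all $i$.*

(c) *There is a bounded sequence $\zeta_n\in\mathbb R^d$ such that, whenever $i=i_n=o(b)$,*
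$$b^2(1-q_i)=Q(i-\zeta_n)-Q(\zeta_n)+o(1+|i|^2).$$

*Proof.* The bound on $h$ follows from (1.3), since $f$ vanishes at infinity. By Lemma 2.4, $f_n$ attains its maximum at a point $x_n\to0$. Its gradient vanishes there, so Taylor's formula and Lemma 2.4 give

$$c\min(|y|^2,1)\le 1-\frac{f_n(x_n+y)}{f_n(x_n)}\le C|y|^2\qquad\text{for all }y.\tag{2.6}$$

They also show that the middle expression is $Q(y)+o(|y|^2)$ when $n\to\infty$ and $y\to0$. Put $\zeta_n=a_n+bx_n-j_n$. Then

$$b^dp_{j_n+i}=f_n\big(x_n+(i-\zeta_n)/b\big).\tag{2.7}$$

The left side is largest at $i=0$. Compare $i=0$ with $i=\langle\zeta_n\rangle$ and use (2.6). This gives $\min(|\zeta_n|^2/b^2,1)\le C/b^2$, so $\zeta_n$ is bounded. Hence $b^dp_{j_n}=f_n(x_n)(1+O(b^{-2}))\to f(0)$.

Dividing (2.7) by this quantity gives (b) and (c), and shows that $q\to h$ pointwise. Finally, $\int q=1/(b^dp_{j_n})\to\int h$, so Scheffé's lemma gives (a). □

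By the bound on $h$ and dominated convergence, $h(y/\sqrt D)^D\to e^{-Q(y)}$ in $L^1$ as $D\to\infty$. Here the region $|y|\ge\sqrt D$ is negligible, because there $h^D\le(1-c)^{D-1}h$. In particular,

$$I(D)\sim(2\pi/D)^{d/2}(\det H)^{-1/2}.\tag{2.8}$$

Thus $I(D)$ is of exact order $D^{-d/2}$ for $D\ge1$. Let $g_D(i)=P\{\langle bZ\rangle=i\}$, where $Z$ has density $h^D/I(D)$.

**LEMMA 2.9.** *Let $r=r_n>l$ be integers with $\sqrt l\ll D\ll b^2$. Then*

$$\sum_i\big|\mathrm{po}(r;lq_i)-\nu_r\,g_D(i)\big|=o(\nu_r).$$

*The same is true if $\mathrm{po}(r;lq_i)$ is replaced by $0$ whenever $l(1-q_i)>D$.*

*Proof.* Each cube $\{x:\langle bx\rangle=i\}$ has volume $b^{-d}$. So it suffices to prove

$$\int\big|\psi(q(x))-h(x)^D\big|\,dx=o(D^{-d/2}),\tag{2.10}$$

and the same with $\psi(q)$ multiplied by the indicator of $l(1-q)\le D$. By passing to subsequences, suppose that $D$ is constant or that $D\to\infty$.

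If $D$ is constant, then $l\to0$, and the indicator is 1. The integrand is at most $(e^l-1)q+D|q-h|$, so 2.5(a) applies.

Suppose $D\to\infty$. On $|x|\ge1$, both $q$ and $h$ are at most $1-c$, and their integrals are bounded. By (2.1), this region contributes $O((1-c)^D)$.

On $|x|<1$, substitute $x=y/\sqrt D$. By (2.1), 2.5(b) and $D\ll b^2$, the integrand is at most $Ce^{-c|y|^2}$. For fixed $y$, Lemma 2.5(c) gives $D(1-q(y/\sqrt D))\to Q(y)$, since $b/\sqrt D\to\infty$. So the three factors in (2.1) are
$$e^{-Q(y)}+o(1),\qquad \exp\{O(l/D^2)\},\qquad \exp\{O(1/D)\}.$$
Their product tends to $e^{-Q(y)}$. Also $l(1-q)=O(l/D)=o(D)$, so the indicator is eventually 1. Dominated convergence proves both forms of (2.10). □

The next lemma shows that the levels covered by 2.9 are the only ones that matter.

**LEMMA 2.11.** *Suppose $1\ll k\ll b^{d+4}$.*

(a) *For each fixed $K\ge0$, we have $\sum_{r>l+K\sqrt l}\nu_r\to\infty$.*

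(b) *There is a positive sequence $B_n\ll\min(b^2,\sqrt k)$ such that*
$$\sum_{r:\,D>B_n}\Big(\nu_r+\sum_i\mathrm{po}(r;lq_i)\Big)\to0.$$

*Proof.* Note that $l\ll b^4$. Let $N$ be Poisson with mean $l$.

(a) We may suppose $l$ converges in $[0,\infty]$. If $l\to0$, the sum includes $\nu_1=b^dle^{-l}/f(0)\sim k$. Otherwise, $N$ lies in $(l+K\sqrt l,\ l+(K+1)\sqrt l+1]$ with probability bounded away from zero. For $r$ in this interval, $b^dI(D)\ge c(b^2/D)^{d/2}\to\infty$ uniformly.

(b) By (2.1), the $r$th term is at most $\mathrm{po}(r;l)T(D)$, where
$$T(D)=b^dI(D)+e\sum_iq_i^D.$$
This function is nonincreasing, and $T(1)=O(b^d)=O(k/l)$. Fix $\epsilon>0$. Since $E(N-l)^4=l+3l^2$, the terms with $D>\epsilon\sqrt k$ contribute
$$O\Big(\frac kl\cdot\frac{l+3l^2}{k^2}\Big)=O\Big(\frac1k+p_{j_n}\Big)\to0.$$

Next, $T(\epsilon b^2)=O(1)$. For the first summand of $T$, use (2.8). For the second, 2.5(b) gives the bound
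$$C\sum_{|i|\le b}e^{-c\epsilon|i|^2}+(1-c)^{\epsilon b^2-1}O(b^d).$$
By Chebyshev's inequality, the terms with $D>\epsilon b^2$ therefore contribute $O(l/b^4)\to0$. Now let $\epsilon$ tend to zero slowly enough. □

We also need a total variation form of the method of factorial moments. The $s$th factorial moment measure of a point process assigns to $F$ the expected number of ordered $s$-tuples of distinct points lying in $F$. Write $\|\cdot\|$ for the variation norm.

**LEMMA 2.12.** *Let $\xi_n$ be a finite point process on $E_n$, with factorial moment measures $\kappa_n^{(s)}$. Let $\beta_n$ be a measure on $E_n$ of fixed total mass $A$. Suppose $\|\kappa_n^{(s)}-\beta_n^{\otimes s}\|\to0$ for every $s\ge1$. Then $\xi_n$ is within $o(1)$ in total variation of a Poisson process with intensity $\beta_n$.*

*Proof.* Let $F\subset E_n^s$ be symmetric, with $s\ge0$. Consider the chance that $\xi_n$ has exactly $s$ points, and that they form a tuple in $F$. For odd $K$, Bonferroni's inequality bounds this chance below by
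$$\frac1{s!}\sum_{a=0}^K\frac{(-1)^a}{a!}\kappa_n^{(s+a)}(F\times E_n^a)=\frac{\beta_n^{\otimes s}(F)}{s!}\sum_{a=0}^K\frac{(-A)^a}{a!}+o(1),$$
uniformly in $F$. As $K$ is arbitrary, the chance is at least $e^{-A}\beta_n^{\otimes s}(F)/s!-o(1)$. Sum over $s\le s_0$, and then take $s_0$ large. Every event has at least its Poisson probability, less a uniform $o(1)$. This is the assertion. □

*Proof of Theorem 1.8 when $k\ll b^{d+4}$.* Extend $\Lambda_r$ to real $y\ge\lfloor l\rfloor+1$ by $\Lambda(y)=\int_y^\infty\nu_{\lfloor s\rfloor}\,ds$. Fix $A>0$. By 2.11(a), there is a $v=v_n$ with $\Lambda(v)=A$, and

$$\lfloor v\rfloor-l\gg\sqrt l.\tag{2.13}$$

Break ties by adding independent uniform variables $U_i\in(0,1)$ to the counts. Let $\xi$ consist of those points $(i,N_{j_n+i}+U_i)$ which lie in $E=\mathbb Z^d\times(v,\infty)$. For $(i,y)\in E$, write $r=\lfloor y\rfloor$ and $D=r-\lfloor l\rfloor$. Define two measures on $E$:
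$$\kappa(i,dy)=\mathrm{po}(r;lq_i)\,dy,\qquad \beta(i,dy)=\nu_r\,g_D(i)\,dy.$$
Then $\beta(E)=A$. Let $E_0$ be the part of $E$ where $D\le B_n$ and $l(1-q_i)\le D$.

Lemma 2.9 holds for every admissible sequence $r_n$. By (2.13), it therefore holds uniformly over $r\ge\lfloor v\rfloor$ with $D\le B_n$. Together with 2.11(b), this gives

$$\|\kappa-\beta\|\to0,\qquad \kappa(E\setminus E_0)\to0.\tag{2.14}$$

Fix $s$. A multinomial vector is a vector of independent Poisson variables conditioned on its sum. Hence the $s$th factorial moment measure of $\xi$ has a density with respect to $\kappa^{\otimes s}$. At $((i_1,y_1),\dots,(i_s,y_s))$ the density is 0 if two of the $i_a$ coincide. Otherwise it is

$$\frac{\mathrm{po}(k-R;\,k-\lambda)}{\mathrm{po}(k;k)},\qquad R=\sum_a\lfloor y_a\rfloor,\quad\lambda=\sum_alq_{i_a},\tag{2.15}$$

where $\mathrm{po}$ vanishes at negative integers.

The local limit theorem for the Poisson law says that, as $x\to\infty$,
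$$\sqrt{2\pi x}\,\mathrm{po}(r;x)-e^{-(r-x)^2/2x}\to0\quad\text{uniformly in }r.$$
Since $\lambda\le sl\ll k$, the ratio (2.15) is everywhere at most $1+o(1)$. On $E_0^s$ we have $0\le R-\lambda\le2sB_n\ll\sqrt k$, so there it tends to 1 uniformly.

The coincidences are negligible. Indeed, let $N$ be Poisson with mean $l$. By (2.13),
$$\sup_i\kappa(\{i\}\times(v,\infty))\le P\{N\ge\lfloor v\rfloor\}\le l/(\lfloor v\rfloor-l)^2\to0.$$
In view of (2.14), Lemma 2.12 applies. So $\xi$ is within $o(1)$ of a Poisson process with intensity $\beta$.

The heights of that process, in decreasing order, can be realized as $\Lambda^{-1}(\Gamma_i)$ for $\Gamma_i<A$. Their integer parts are the $M_i^*$. Given the heights, the positions are independent, with the laws of $L_i^*-j_n$ in (1.7). Hence the upper limit of the distance in the theorem is at most $P\{\Gamma_t\ge A\}$. Let $A\to\infty$. □

*Note.* If $d=1$ and $f$ is the standard normal density, then $\sqrt{M_1^*-\lfloor l\rfloor}\,Z_1$ is exactly standard normal. By 2.11(b), $(M_1^*-\lfloor l\rfloor)/b^2\to0$ in probability, so the rounding in (1.7) is negligible. This proves the example following Theorem 1.8.

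## 3. When $k$ is not too small.

In this section we show that $\Lambda_r$ is nearly geometric around the level of the maximum.

*Proof of Theorem 1.11.* First,

$$1+\sqrt l\ll u\ll b^2.\tag{3.1}$$

For the upper bound, $\Psi(\epsilon b^2)=O(\sqrt{l+b^2}/b^2)\to0$ for each fixed $\epsilon>0$.

For the lower bound, fix $K\ge1$ and put $v=K(1+\sqrt l)$. If $l\ge1$, then $J(v)\le v^2/2l\le2K^2$, so $\Psi(v)\ge c_K(b^2/\sqrt l)^{d/2}$. If $l<1$, then $e^{-J(v)}\ge(l/(l+v))^{l+v}$, so $\Psi(v)\ge c_Kb^dl^{2K+1}$. Both bounds tend to infinity under our assumptions. This proves (3.1).

Since $\theta\ge u/(l+u)$, both $\theta u$ and $\theta^2(l+u)$ are at least $u^2/(l+u)$, which tends to infinity. Fix $K\ge1$, and consider the window

$$r=l+u+y,\qquad |y|\le K(1+1/\theta).\tag{3.2}$$

In this window $y=o(u)$ and $y^2=o(l+u)$. As $J'(u)=\theta$ and $J''(v)=1/(l+v)$, it follows that $\Psi(u+y)\sim e^{-\theta y}$ uniformly. Put
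$$\tilde\Lambda_r=e^{-\theta(r-l-u)},\qquad \tilde\nu_r=\tilde\Lambda_r-\tilde\Lambda_{r+1}=\frac u{l+u}\tilde\Lambda_r.$$
Stirling's formula and (2.8) give $\nu_r\sim\Psi(r-l)(r-l)/r$. This proves the first of the relations

$$\nu_r\sim\tilde\nu_r,\qquad \Lambda_r\sim\tilde\Lambda_r,\qquad\text{uniformly in the window (3.2).}\tag{3.3}$$

For the second, note that $\nu_{s+1}/\nu_s\le l/(s+1)$. Hence $\Lambda_r\le\nu_r\,r/(r-l)\sim\tilde\Lambda_r$. In the other direction, sum the first relation over a window with a larger constant $K'$. This gives $\Lambda_r\ge(1-e^{K-K'}-o(1))\tilde\Lambda_r$, and $K'$ is arbitrary.

Let $\tilde M_i=\lfloor l+u-\theta^{-1}\log\Gamma_i\rfloor$. This is the largest $r$ with $\tilde\Lambda_r\ge\Gamma_i$. Let $r_1\ge\dots\ge r_t=r$ be values which the $\tilde M_i$ can take on the event $\{\max_{i\le t}|\log\Gamma_i|\le K\}$. Then all $r_i$ and $r_i+1$ lie in the window (3.2), and $\tilde\Lambda_{r+1}\le e^K$. Write $t_s$ for the number of $i$ with $r_i=s$. Then

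$$P\{M_i^*=r_i\text{ for }i\le t\}=e^{-\Lambda_{r+1}}\Big(\prod_{s>r}\frac{\nu_s^{t_s}}{t_s!}\Big)\int_0^{\nu_r}\frac{x^{t_r-1}e^{-x}}{(t_r-1)!}\,dx.$$

The same formula holds for the $\tilde M_i$, with tildes throughout. Multiplying the upper limit of the integral by $a\ge1$ multiplies the integral by a factor between 1 and $a^{t_r}$. So by (3.3), the ratio of the two probabilities tends to 1 uniformly.

For these values, $D_i=r_i-\lfloor l\rfloor\sim u\to\infty$. By the $L^1$ convergence preceding (2.8), the conditional law of $Z_i$ is within $o(1)$ in total variation of the law of $(uH)^{-1/2}W_i$. Rounding cannot increase the distance. Let $K\to\infty$, and apply Theorem 1.8. □

*Proof of Corollary 1.12.* For fixed $\epsilon>0$,

$$\Psi(\epsilon l)=C_\epsilon\, b^d\,l^{-(d+1)/2}e^{-c_\epsilon l},\qquad c_\epsilon=(1+\epsilon)\log(1+\epsilon)-\epsilon.\tag{3.4}$$

Suppose $l\gg\log b$. Then (3.4) tends to zero for each $\epsilon$, so $\theta\sim u/l\to0$. Therefore
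$$P\{\tilde M_1=\tilde M_2\}\le P\{\log(\Gamma_2/\Gamma_1)<\theta\}\to0.$$
Both roundings in Theorem 1.11 disappear on rescaling, because $\theta\to0$ and $u\ll b^2$. This gives uniqueness and the limit law.

Conversely, suppose $l=O(\log b)$ along a subsequence. We may suppose that $l\ge1$ throughout, or that $l<1$ throughout.

In the first case, (3.4) tends to infinity for small $\epsilon$, so $\theta\ge\theta_0>0$. Then $[0,\theta_0]$ contains an open interval of length $\theta_0/2$ on which $x\mapsto\lfloor l+u+x/\theta\rfloor$ is constant. Both $-\log\Gamma_1$ and $-\log\Gamma_2$ fall in this interval with probability bounded away from zero. By Theorem 1.11, ties persist.

In the second case, $\nu_{s+1}\le\nu_s/2$ for all $s\ge1$, and $\Lambda_1\to\infty$. The largest $r$ with $\Lambda_r>1$ has $\Lambda_{r+1}\le1$ and $\nu_r\ge\Lambda_r/2>1/2$. So both $\Gamma_1$ and $\Gamma_2$ fall in $(\Lambda_{r+1},\Lambda_r]$ with probability bounded away from zero. By Theorem 1.8, ties persist. □

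*Note.* Fix an integer $r\ge2$, and suppose $k^r/b^{d(r-1)}\to a\in(0,\infty)$. Then $l\to0$, and for fixed $s$,
$$\nu_s\sim \frac{k^s}{s!\,b^{d(s-1)}}\int f^s.$$
So $\nu_{r-1}\to\infty$ and $\Lambda_{r+1}\to0$. By Theorem 1.8, $M_1$ equals $r-1$ with limiting probability $\exp(-a\int f^r/r!)$, and otherwise equals $r$. This is the familiar threshold of the birthday problem. Given $M_1=s\in\{r-1,r\}$, the limiting density of $(L_1-j_n)/b$ is $f^s/\int f^s$. Thus size and location are dependent, with $k$ of order $b^{d-d/r}$.

## 4. When the variance is finite.

We now prove Theorem 1.16. Here $d=1$, $a_n=n\mu$, $b=\sigma\sqrt n$, and $H=1$.

The first step is to locate the top of the probability histogram. The use of a truncated moment as the exact order of the error follows Hall's leading-term approach to the central limit theorem [9]. The expansion of the characteristic function is classical; see also [8].

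**LEMMA 4.1.** *Let $\Delta_n=l/l_0-1=\sigma\sqrt{2\pi n}\,p_{j_n}-1$. Then*
$$c\delta_n-C/n\le\Delta_n\le C\delta_n,\qquad |j_n-n\mu|\le C\sqrt{n\delta_n}.$$

*Proof.* Let $\eta_n=E\{Y^2\min(1,|Y|/\sqrt n)\}$. Then $\delta_n\le\eta_n\to0$, and $c/n\le\eta_n^2\le\delta_n$, the last by the Schwarz inequality. Splitting the expectation at $|Y|=K$ gives
$$\eta_n\le K/\sqrt n+\big(E\{Y^2;|Y|>K\}\,\delta_n\big)^{1/2}.$$
So for every $\epsilon>0$,

$$\eta_n^2\le\epsilon\delta_n+C_\epsilon/n.\tag{4.2}$$

Let $\chi$ be the characteristic function of $Y$. Define real functions $A_n$ and $F_n$ by
$$n\big(\chi(\omega/\sqrt n)-1\big)=-\omega^2/2+A_n(\omega)+\mathrm iF_n(\omega).$$
Now $\cos x-1+x^2/2$ lies between two positive multiples of $\min(x^2,x^4)$, and $|\sin x-x|\le C\min(x^2,|x|^3)$. Hence

$$c\min(\omega^2,\omega^4)\delta_n\le A_n(\omega)\le C(\omega^2+\omega^4)\delta_n,\qquad |F_n(\omega)|\le C(\omega^2+|\omega|^3)\eta_n.\tag{4.3}$$

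Take $c_0>0$ small. For $|\omega|\le c_0\sqrt n$, the quantity $z=n\log\chi(\omega/\sqrt n)+\omega^2/2$ satisfies $|z|\le\omega^2/4$ and $z=A_n+\mathrm iF_n+O(\omega^4/n)$. Since $|e^z-1-z|\le|z|^2e^{|z|}$,
$$\chi(\omega/\sqrt n)^n=e^{-\omega^2/2}(1+A_n+\mathrm iF_n)+O\big(\eta_n^2(1+\omega^8)e^{-\omega^2/4}\big).$$
On the rest of the range in (2.3), the integrand is exponentially small in $n$, by (1.1). As $F_n$ is odd, integration gives
$$f_n(0)=\frac1{\sqrt{2\pi}}+\frac1{2\pi}\int e^{-\omega^2/2}A_n(\omega)\,d\omega+O(\eta_n^2),\qquad f_n'(0)=O(\eta_n).$$

Recall the maximizer $x_n\to0$ from the proof of 2.5. Near 0, the function $f_n''$ is bounded away from zero, so $x_n=O(\eta_n)$. Thus $j_n-n\mu=bx_n-\zeta_n=O(\sqrt n\,\eta_n)$, which proves the bound on $j_n$.

By (2.6) and (2.7), $bp_{j_n}=f_n(0)+O(\eta_n^2)$. Therefore
$$\Delta_n=(2\pi)^{-1/2}\int e^{-\omega^2/2}A_n(\omega)\,d\omega+O(\eta_n^2).$$
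Now use (4.2) and (4.3). □

*Proof of Theorem 1.16.* By Corollary 1.12, each side of the first equivalence implies $k\gg\sqrt n\log n$. So assume this. Put $z=u/\sqrt l$. Then $z\to\infty$ and $\theta\sim z/\sqrt l\to0$. Expanding $J$,

$$J(u)=\frac{z^2}2-(1+o(1))\frac{z^3}{6\sqrt l}.\tag{4.4}$$

Since $bl_0^{-1/4}=m/\rho$ and $l\sim l_0$, the equation $\Psi(u)=1$ reads
$$J(u)+\tfrac32\log z=\log(m/\rho)+o(1).$$
In particular $z^2\sim2\log m$. Let $w=w_n(-2\log(2\rho))$. By (1.13),
$$w^2/2=\log(m/\rho)-\tfrac34\log(2\log m)+o(1)=J(u)+o(1).$$
So $w\sim z$, and (4.4) gives

$$z(z-w)=(1+o(1))\frac{z^3}{6\sqrt l}+o(1).\tag{4.5}$$

The discrepancy between the two centerings, on the scale of the fluctuations, is
$$R_n=\theta\big(l+u-l_0-w\sqrt{l_0}\big).$$
For fixed $x$, we have $\theta\sqrt{l_0}\,(w_n(x)-w)\to x/2+\log(2\rho)$. Hence, by Corollary 1.12,

$$P\{M_1<l_0+\sqrt{l_0}\,w_n(x)\}=\exp\Big(-e^{R_n}\frac{e^{-x/2}}{2\rho}\Big)+o(1).\tag{4.6}$$

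So the size has the limit law asserted in (1.14) if and only if $R_n\to0$. Now
$$l+u-l_0-w\sqrt{l_0}=\sqrt l\,(z-w)+(l-l_0)\Big(1+\frac w{\sqrt l+\sqrt{l_0}}\Big).$$
By (4.5),

$$R_n=(1+o(1))\frac{z^3}{6\sqrt l}+(1+o(1))\,u\Delta_n+o(1).\tag{4.7}$$

Here $u\sim\sqrt{2l\log m}$ is of order $n\sqrt{\log m}/m^2$, so $u/n\to0$. By Lemma 4.1,
$$cu\delta_n-o(1)\le u\Delta_n\le Cu\delta_n.$$
The two biases in (4.7) therefore cannot cancel. Thus $R_n\to0$ if and only if $z^3/\sqrt l\to0$ and $u\delta_n\to0$.

The first condition is $l\gg(\log m)^3$. This is equivalent to $l\gg(\log n)^3$: when $l\le n$ the two logarithms have the same order, and when $l>n$ both relations hold. The second condition is $k\delta_n^2\log m\ll\sqrt n$. So the conditions of the theorem are necessary.

If they hold, then $R_n\to0$. Moreover,
$$\rho\varepsilon_n\sqrt{2\log\varepsilon_n^{-1}}\sim\sqrt u/b,\qquad \sqrt u\,|j_n-n\mu|/b=O(\sqrt{u\delta_n})\to0.$$
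Hence the joint convergence in Corollary 1.12 gives (1.14).

Finally, the second condition can be written $(n\delta_n)^2\log m\ll m^4$, and $n\delta_n$ increases to $EY^4$. If the fourth moment is finite, the condition holds whenever $m\to\infty$. If not, choose $k$ so that $m^2\sim\min(n\delta_n,\log n)$. This $k$ is in the original range, and the condition fails. □

## 5. When $k$ is too large.

Once $k$ reaches order $b^{d+4}$, only boundedly many cells compete. For $d=1$, this regime is treated in [4, §3] under fourth or fifth moments, with the competing cells described through those moments. The argument below follows the same plan, with Lemma 2.5 in place of the Edgeworth expansion.

**THEOREM 5.1.** *Assume (1.1–3). Suppose $\sqrt l/b^2\to\tau\in(0,\infty]$, and $\zeta_n\to\zeta$ in Lemma 2.5(c). Put $\gamma(i)=Q(i-\zeta)-Q(\zeta)$. Let $G_i$, $i\in\mathbb Z^d$, be independent standard normal variables.*

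(a) *If $\tau<\infty$, then $(L_1-j_n,\ (M_1-l)/\sqrt l)$ converges in law to the location and size of $\max_i\{G_i-\tau\gamma(i)\}$.*

(b) *If $\tau=\infty$, then $P\{\gamma(L_1-j_n)=0\}\to1$.*

(c) *In either case, $\liminf P\{M_1<l\}>0$.*

*Proof.* Write
$$V_i=\frac{N_{j_n+i}-l}{\sqrt l}=\frac{N_{j_n+i}-lq_i}{\sqrt l}-\sqrt l\,(1-q_i).$$
Finitely many standardized multinomial counts are asymptotically independent standard normals, provided the cell probabilities tend to zero and the expected counts tend to infinity [4, Proposition 3.17]. So the first terms on the right converge jointly to the $G_i$, over any finite set of $i$.

By 2.5(c), $b^2(1-q_i)\to\gamma(i)$, and in particular $\gamma(i)\ge0$. So $\sqrt l(1-q_i)\to\tau\gamma(i)$, unless $\tau=\infty$ and $\gamma(i)=0$. In every case $\sqrt l(1-q_i)$ is nonnegative, and it vanishes at $i=0$.

It remains to control the distant cells. Fix $x>0$. For $K$ large and $|i|>K$, Lemma 2.5(b) gives $1-q_i\ge c\min(|i|^2/b^2,1)$, and hence $\sqrt l(1-q_i)\ge2x$. By Rosenthal's inequality, the $(2d)$th central moment of a binomial variable with mean $lq_i$ is at most $C(lq_i+(lq_i)^d)\le Cq_il^d$. Markov's inequality now gives
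$$\sum_{|i|>K}P\{V_i>-x\}\le C\sum_{|i|>K}\frac{q_i}{l^d(1-q_i)^{2d}}\le C\Big(\frac{b^4}l\Big)^d\sum_{|i|>K}|i|^{-4d}+C\Big(\frac bl\Big)^d.$$
This tends to zero as $n\to\infty$ and then $K\to\infty$.

Since $\gamma$ grows quadratically, the maximum in (a) is almost surely attained at a unique point. Claims (a) and (b) follow. Also, with the convention $\infty\cdot0=0$,
$$\liminf P\{M_1<l\}\ge\prod_i\Phi(\tau\gamma(i))>0.$$
This is (c). □

*Proof of the converse in Theorem 1.8.* If $k\ll b^{d+4}$ fails, the hypotheses of 5.1 hold along a subsequence. But $M_1^*>l$ always. By 5.1(c), the total variation distance does not tend to zero. □
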